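# Clock-Triggered Boundary Control of Mixed-Autonomy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backstepping ramp meter for linearized mixed-autonomy traffic cancels three waves that reflect at the outlet, so its sample-and-hold version must sample a boundary trace. We ask whether the update times can be chosen without looking at the traffic. The answer depends on the total reflection gain $G$, and is sharp when the round-trip times of the waves are rationally independent. Under this assumption we prove three results. Every sufficiently fast schedule is stabilizing if $G<1/2$, whereas for $G>1/2$ a set of sampling frequencies of positive lower density is destabilizing. For $G<1$, a fast Poisson clock stabilizes in mean square if an associated random walk returns to its origin with probability below $1/2$, and fails if that probability is above $1/2$. Finally, a state-independent random clock with a minimal dwell time achieves mean-square exponential stability if and only if $G<1$. The results hold for any number of downstream waves with distinct speeds. For one wave, the Poisson threshold is $G=\sqrt3/2$.

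## I. Introduction

Ramp metering can suppress oscillations on a freeway shared by human-driven vehicles (HV) and autonomous vehicles (AV). In congestion, the two-class Aw–Rascle–Zhang model has three downstream waves and one upstream wave. Burkhardt, Yu and Krstic [2] stabilized its linearization in finite time by backstepping. Zhang and Yu [1] hold this feedback constant between events, which they generate by monitoring the state. It is natural to ask whether the monitoring only saves updates, or whether it is needed for stability.

When the feedback is an integral of the state, a fast clock is expected to suffice. Karafyllis and Krstic [3] proved this, with an arbitrary decay rate, for a transport equation with nonlocal terms. Event-triggered sampling of boundary values was introduced for conservation laws in [4]. The recent backstepping design [5] samples only integral terms and assumes a reflection gain of at most $1/2$. The law in [1] is different because it also samples the term that cancels the reflection. The dwell-time argument in [1] omits the derivative of that term, and we use none of its estimates.

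Cancelling a reflection is known to be fragile. The gains $1/2$ and $1$ are thresholds for robustness to delays [6], [7], [8], and a fast low-pass filter on the control preserves stability when the gain is below $1$ [8]. These results concern continuous inputs. We will see that the filtered loop is the *mean* of the Poisson-sampled loop, and that the second moment has a different threshold. In finite dimensions, fast sampling can destabilize derivative feedback [9] and random sampling can be stabilizing [10]. Volterra equations for second moments, which we use below, appear in [11], [12].

This paper makes three contributions.

1. We find the worst growth rate over fast schedules (Theorem 3). The threshold is $G=1/2$, and periodic sampling already attains it.
2. We give an exact mean-square criterion for a Poisson clock of any rate and compute its fast limit (Theorem 6 and Corollary 7). With one or two downstream waves, this clock fails before $G$ reaches $1$. With three waves of comparable gains, it works for every $G<1$.
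3. We construct a clock with a swept rate and a minimal dwell time that works for every $G<1$. No state-independent clock works for $G\ge1$ (Theorem 9).

The sharpness in items 1 and 3, and the comparison of wave numbers in item 2, assume rationally independent round-trip times. To our knowledge, no sharp threshold was previously known for a sampled reflection-cancelling law.

Section II recalls the traffic model. Section III reduces the closed loop to a scalar equation, and Section IV analyzes the clocks. Section V evaluates the thresholds for traffic parameters, and Section VI concludes.

## II. Mixed-Autonomy Traffic PDE Model

For $i\in\{\mathrm h,\mathrm a\}$ and $0<x<L$, the model of [1], [2] is
$$\partial_t\rho_i+\partial_x(\rho_iv_i)=0,\qquad(\partial_t+v_i\partial_x)(v_i-V_{e,i})=\frac{V_{e,i}-v_i}{\tau_i},$$
$$V_{e,i}=V_i\Big(1-\big(AO/\overline{AO}_i\big)^{\gamma_i}\Big),\qquad AO=\frac{a_{\rm h}\rho_{\rm h}+a_{\rm a}\rho_{\rm a}}{W}.$$
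Here $W$ is the road width, and the impact area $a_i$ increases with the car-following gap. Both densities and the total flow are fixed at the inlet. The ramp meter sets the total flow at the outlet. We linearize at an equilibrium with $\rho_i^\star>0$, $v_{\rm h}^\star>v_{\rm a}^\star>0$ and $a_{\rm a}\ge a_{\rm h}$.

## III. Backstepping Control Design

### A. Boundary control model

We study systems of the form
$$\begin{aligned}
\mathbf w^+_t+\Lambda^+\mathbf w^+_x&=\Sigma^{++}(x)\mathbf w^++\Sigma^{+-}(x)w^-,& \mathbf w^+(0,t)&=Qw^-(0,t),\\
w^-_t-\mu w^-_x&=\Sigma^{-+}(x)\mathbf w^+,& w^-(L,t)&=R\mathbf w^+(L,t)+u(t).
\end{aligned}\tag{1}$$
The matrix $\Lambda^+=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ has distinct positive entries, $\mu>0$, the couplings are $C^1$, and $\Sigma^{++}$ has zero diagonal. Define the round-trip times and gains
$$r_j=\frac L{\lambda_j}+\frac L\mu,\qquad g_j=R_jQ_j,\qquad G(\sigma)=\sum_{j=1}^n|g_j|e^{-\sigma r_j},\qquad G=G(0).$$
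We assume $G>0$ and fix bounds $0<\underline r\le r_j\le\bar r$. Where stated, we also assume:

**(RI)** The numbers $r_1,\dots,r_n$ are linearly independent over $\mathbb Q$.

This holds for almost all wave speeds, and always when $n=1$.

For the traffic model, put $b_i=-\rho_i^\star V_{e,i}'(AO^\star)/W>0$ and $\Delta=v_{\rm h}^\star-v_{\rm a}^\star$. Let $\mathbf D=\mathrm{diag}(v_{\rm h}^\star,v_{\rm a}^\star)$ and $\mathbf A=\mathbf D-ba^{\mathsf T}$. The characteristic polynomial of $\mathbf A$ is negative at $v_{\rm a}^\star$ and positive at $v_{\rm h}^\star$. Its roots therefore satisfy $\lambda_4<v_{\rm a}^\star<\lambda_3<v_{\rm h}^\star$. Set $\lambda_1=v_{\rm h}^\star$ and $\lambda_2=v_{\rm a}^\star$.

**Lemma 1.** *In the congested regime $\lambda_4=-\mu<0$, the linearized traffic model has the form (1) with $n=3$ and*
$$g_1=-\frac{\Phi_1}{\Phi_4}e^{-L/(\tau_{\rm h}v_{\rm h}^\star)},\qquad g_2=-\frac{\Phi_2}{\Phi_4}e^{-L/(\tau_{\rm a}v_{\rm a}^\star)},\qquad g_3=-\frac{\Phi_3}{\Phi_4},$$
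*where $\Phi_j$ is the residue at $\lambda_j$ of*
$$\Phi(\lambda)=\frac{\lambda}{(\lambda-\lambda_3)(\lambda-\lambda_4)}\left(\frac{\Delta+b_{\rm a}(a_{\rm a}-a_{\rm h})}{\lambda-v_{\rm h}^\star}+\frac{\Delta+b_{\rm h}(a_{\rm a}-a_{\rm h})}{\lambda-v_{\rm a}^\star}\right).$$

*Proof.* Let tildes denote deviations from equilibrium, and set $z_i=\rho_i^\star\tilde v_i+b_i\,a^{\mathsf T}\tilde\rho$. In the variables $(\tilde\rho,z)$, the flux matrix is
$$\mathbf J=\begin{bmatrix}\mathbf A&I\\0&\mathbf D\end{bmatrix},$$
and the source is $-(0,0,z_{\rm h}/\tau_{\rm h},z_{\rm a}/\tau_{\rm a})^{\mathsf T}$. The total flow is given by the row $\ell\mathbf J$, where $\ell=(1,1,0,0)$. The inlet conditions say that the state is a multiple of $\mathbf e=(0,0,1,-1)^{\mathsf T}$.

Block inversion gives $\lambda\,\ell(\lambda-\mathbf J)^{-1}\mathbf e=\Phi(\lambda)$. Hence $\Phi_j$ is the total flow carried by the $\lambda_j$-component of $\mathbf e$. The formula shows that $\Phi_4<0$, so both boundary conditions can be solved for the incoming waves. At the inlet, an upstream wave carrying unit flow creates downstream waves carrying $\Phi_j/\Phi_4$. At the outlet, each of these is reflected with the opposite flow.

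The coordinates $z_{\rm h},z_{\rm a}$ are left eigenvectors for $\lambda_1,\lambda_2$, and the right eigenvectors for $\lambda_3,\lambda_4$ have $z=0$. Thus the diagonal of the source in Riemann coordinates is $(-1/\tau_{\rm h},-1/\tau_{\rm a},0,0)$. Removing it by exponential weights gives (1) and the stated gains. ∎

### B. Backstepping transformation and sampled controller

We use the following result of [13], applied to traffic in [2]. There is a bounded kernel $\mathbf K$ such that
$$\alpha=\mathbf w^+,\qquad\beta(x,t)=w^-(x,t)-\int_0^x\mathbf K(x,\xi)\mathbf w(\xi,t)\,d\xi$$
is a Volterra transformation with bounded inverse kernel, and it maps (1) to
$$\begin{aligned}
&\alpha_t+\Lambda^+\alpha_x=\Sigma^{++}\alpha+\Sigma^{+-}\beta+\int_0^x\big(\mathbf C^+(x,\xi)\alpha(\xi,t)+\mathbf C^-(x,\xi)\beta(\xi,t)\big)d\xi,\\
&\beta_t=\mu\beta_x,\qquad\alpha(0,t)=Q\beta(0,t),\qquad\beta(L,t)=d(t),
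\end{aligned}\tag{2}$$
with bounded $\mathbf C^\pm$. Here $d=u-\bar U$ is the deviation from the continuous law
$$\bar U(t)=-R\mathbf w^+(L,t)+\int_0^L\mathbf K(L,\xi)\mathbf w(\xi,t)\,d\xi .$$
The sampled law of [1] is
$$u(t)=\bar U(t_k),\qquad t_k\le t<t_{k+1}.\tag{3}$$
Equivalently, $u$ is constant between ticks and $d(t_k)=0$. We keep this law throughout and vary only the times $t_k$.

Solutions are taken along characteristics, starting from a finite Borel representative of $\mathbf w_0$. On a characteristic that leaves a corner we use the boundary value. The norm $\|\cdot\|_\infty$ is the pointwise supremum.

### C. Equation for the deviation

The reduction to an integral-difference equation is due to Auriol and Di Meglio [14]. We prove the pointwise version that sampling requires.

**Lemma 2.** *There is a bounded function $\kappa$ supported in $[0,\bar r]$ such that, with*
$$\Gamma d=\Gamma_0d+\kappa*d,\qquad\Gamma_0d(t)=\sum_jg_jd(t-r_j),$$
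*the following statements hold for $p=2$ and $p=\infty$.*

*(a) If $d$ is extended by zero to $t<0$, then*
$$d=u+\Gamma d+f\qquad(t\ge0),\tag{4}$$
*where $f$ depends only on $\mathbf w_0$, vanishes for $t>\bar r$, and satisfies $\|f\|_p\le C\|\mathbf w_0\|_p$.*

*(b) For $t\ge0$,*
$$C^{-1}\|d\|_{L^p[t-L/\mu,t]}\le\|\mathbf w(t)\|_p\le C\big(\|d\|_{L^p[t-\bar r,t]}+\mathbf 1_{t\le\bar r}\|\mathbf w_0\|_p\big).$$

*(c) Let $d$ be a locally bounded Borel function on $[-\bar r,\infty)$ with $d=u+\Gamma d$ for $t\ge0$. Then $d|_{t\geq0}$ is the deviation produced by $u$ from an initial state with $\|\mathbf w_0\|_\infty\le C\sup_{[-\bar r,0]}|d|$.*

*Proof.* Regard $d$ as the input of (2), and first take zero initial data. Then $\beta(x,t)=d(t-(L-x)/\mu)$. If $F$ is the right side of the $\alpha$-equation, then
$$\alpha_j(x,t)=Q_jd\Big(t-\frac L\mu-\frac x{\lambda_j}\Big)+\frac1{\lambda_j}\int_0^xF_j\Big(y,t-\frac{x-y}{\lambda_j}\Big)dy.$$
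We seek the last term in the form $\kappa_j(x,\cdot)*d$.

Insert the pure delays into $F_j$. The local terms produce the delays
$$\frac L\mu+\frac y{\lambda_l}+\frac{x-y}{\lambda_j}\quad(l\ne j),\qquad\frac{L-y}\mu+\frac{x-y}{\lambda_j},$$
which are affine in $y$ with nonzero slope. The integral terms produce delays that are affine in $\xi$ with nonzero slope. After integration, each term is therefore a convolution of $d$ with a bounded function. So $(\kappa_j)$ solves a Volterra equation in $x$ with bounded forcing. Its successive approximations converge uniformly and are supported in $[0,L/\mu+x/\min_l\lambda_l]$. The same change of variables in the integral term of $\bar U$ gives $-\bar U=\Gamma d$.

Next take $d=0$ and arbitrary initial data. The same iteration, with characteristics stopped at $t=0$, gives
$$\sup_x\|(\alpha,\beta)(x,\cdot)\|_p\le C\|\mathbf w_0\|_p,$$
and shows that the solution vanishes for $t>\bar r$. Gronwall's inequality in $t$ bounds its spatial norm. Let $f$ be $-\bar U$ for this solution.

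Superposition proves (a) and the upper bound in (b). The formula for $\beta$ proves the lower bound. For (c), run (2) from rest at time $-\bar r$ with input $d$, and take its state at time $0$. ∎

The convolution measure of $\Gamma$ has no atom at $0$, so $(I-\Gamma)^{-1}$ is convolution with a locally finite measure. Let $H=(I-\Gamma)^{-1}\mathbf 1_{[0,\infty)}$. This function is locally bounded and $H(0)=1$. If the meter holds the value $u_0$ before the first tick, then
$$d(t)=y(t)+\sum_{t_k\le t}H(t-t_k)\big(u(t_k)-u(t_k^-)\big),\qquad y=(I-\Gamma)^{-1}f+u_0H.\tag{5}$$
The conditions $d(t_k)=0$ determine the jumps recursively. The closed loop is thus well defined for every locally finite schedule.

## IV. Clock-Triggered Boundary Control

### A. Deterministic schedules

Define $\sigma_*$ by $G(\sigma_*)=1/2$. It has the sign of $G-1/2$.

**Theorem 3.** *(i) For every $\sigma>\sigma_*$ there are $h_0,C>0$ such that every schedule $0=t_0<t_1<\dots\to\infty$ with gaps at most $h_0$ gives*
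$$\|\mathbf w(t)\|_\infty\le Ce^{\sigma t}\|\mathbf w_0\|_\infty .$$

*(ii) Assume (RI) and let $\epsilon>0$. For a set of frequencies $1/h$ of positive lower density in $(0,\infty)$, the schedule $t_k=kh$ admits a solution with bounded initial state such that*
$$\mathbf w(t+h)=-e^{\sigma h}\mathbf w(t),\qquad\|\mathbf w(t)\|_2\ne0,\qquad|\sigma-\sigma_*|\le\epsilon .$$
*In particular, if $G>1/2$, there are arbitrarily short destabilizing periods.*

*Proof.* (i) For $t\in[t_k,t_{k+1})$, equation (4) gives
$$d(t)=(\Gamma d+f)(t)-(\Gamma d+f)(t_k).$$
The number $M_T=\sup_{t\le T}e^{-\sigma t}|d(t)|$ is finite by (5), and
$$M_T\le\Big[(1+e^{|\sigma|h_0})G(\sigma)+e^{|\sigma|(\bar r+h_0)}\sup_{0\le h\le h_0}\|\kappa-\kappa(\cdot-h)\|_1\Big]M_T+C\|f\|_\infty .$$
The bracket tends to $2G(\sigma)<1$ as $h_0\to0$. Lemma 2 gives the estimate.

(ii) Let $\mathcal I=[\sigma_*-\epsilon,\sigma_*+\epsilon]$, and decrease $\epsilon$ so that $G_1:=G(\sigma_*-\epsilon)<1$. Fix a positive integer $M$. Consider the frequencies for which
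$$r_j/h=m_j+\epsilon_j,\qquad m_j\in\mathbb Z,\qquad0<\epsilon_j<1/M,\qquad(-1)^{m_j}g_j\ge0\tag{6}$$
for all $j$. By (RI) and Weyl's equidistribution theorem, they have density at least $(2M)^{-n}$.

Let $X_h$ be the Banach space of bounded right-continuous real functions with $\psi(t+h)=-\psi(t)$. For $\sigma\in\mathcal I$, set
$$u(t)=(-e^{\sigma h})^{\lfloor t/h\rfloor}=e^{\sigma t}v(t).$$
Then $v\in X_h$, $v(0)=1$, and $v=-1+O(h)$ on $[-h,0)$. By (6), a function $d=e^{\sigma t}\psi$ with $\psi\in X_h$ solves $d=u+\Gamma d$ on $\mathbb R$ exactly when $\psi=v+\mathcal T\psi+\mathcal K\psi$, where
$$\mathcal T\psi(t)=\sum_j|g_j|e^{-\sigma r_j}\psi(t-\epsilon_jh),\qquad\mathcal K\psi=\kappa_\sigma*\psi,\qquad\kappa_\sigma(\theta)=e^{-\sigma\theta}\kappa(\theta).$$
We have $\|\mathcal T\|\le G_1$. Antiperiodicity gives
$$\|\mathcal K\|\le\tfrac12\|\kappa_\sigma-\kappa_\sigma(\cdot-h)\|_1\to0$$
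as $h\to0$, uniformly on $\mathcal I$. For small $h$ there is thus a unique solution $\psi$. It is nonzero and depends continuously on $\sigma$.

For $1\le l\le M$, the value $(\mathcal T^lv)(0)$ involves $v$ only on $(-h,0)$. It therefore equals $-G(\sigma)^l(1+O(h))$. Summing the Neumann series gives
$$\left|\psi(0)-\frac{1-2G(\sigma)}{1-G(\sigma)}\right|\le\frac{2G_1^{M+1}}{1-G_1}+o(1)\qquad(h\to0).$$
The fraction on the left has opposite signs at the ends of $\mathcal I$. Take $M$ large and then $h$ small. The intermediate value theorem gives $\sigma\in\mathcal I$ with $\psi(0)=0$.

Then $d(kh)=0$ for all $k$, which is the update rule (3). Lemma 2(c) supplies the initial state. The state is obtained from $d$ by convolution, so it has the stated multiplier. Its $L^2$ norm is nonzero for $h<L/\mu$, because $\psi$ is nonzero and right-continuous and $\beta$ is a delayed copy of $d$. ∎

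The instability has a simple cause. Under (6), the echo of each update arrives just after a tick, so the controller cancels a value that is about to change sign. Random ticks destroy this alignment.

### B. Poisson clocks

**Definition 4.** A *blind clock* is a random locally finite set of ticks whose law does not depend on $(\mathbf w_0,u_0)$. Put $\mathcal E_0=\|\mathbf w_0\|_2^2+u_0^2$. The *mean-square exponent* $\sigma_{\rm ms}$ is the infimum of the $\sigma$ for which
$$\mathbb E\|\mathbf w(t)\|_2^2\le Ce^{2\sigma t}\mathcal E_0$$
holds for all data and all $t\ge0$. The clock is *stabilizing* if $\sigma_{\rm ms}<0$.

Write $m(t)=\mathbb E\,d(t)^2$. By Lemma 2(b), $\sigma_{\rm ms}$ is also the infimum of the $\sigma$ for which
$$\int_0^\infty e^{-2\sigma t}m(t)\,dt\le C\mathcal E_0 .\tag{7}$$
It follows from (7) and Lemma 2(b) that a stabilizing clock also gives almost sure exponential decay. A Poisson clock almost surely misses any given null set, so the resulting solution does not depend on the representative of $\mathbf w_0\in L^2$.

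For a bounded deterministic intensity $\nu(t)$, let $\bar d$ solve the *filtered loop*
$$\bar d=\bar u+\Gamma\bar d+f,\qquad\bar u'=-\nu\bar d,\qquad\bar u(0)=u_0.\tag{8}$$
Let $\phi(\cdot,s)$ be the solution $\bar d$ that starts at time $s$ with zero history, $f=0$ and $\bar u(s)=1$.

**Lemma 5.** *For the Poisson clock of intensity $\nu(t)$, the function $m$ is locally integrable and*
$$m(t)=\bar d(t)^2+\int_0^t\nu(s)\,\phi(t,s)^2\,m(s)\,ds\qquad\text{for a.e. }t.\tag{9}$$

*Proof.* Let $N$ count the ticks. Let $d^-(t)$ be the expression (5) with the sum restricted to $t_k<t$. This process is predictable and equals $d$ away from the ticks. Since $d(t_k)=0$, the jump of $u$ at $t_k$ is $-d^-(t_k)$. Thus
$$d^-(t)=y(t)-\int_{(0,t)}H(t-s)\,d^-(s)\,dN_s .$$
With $H_T=\sup_{[0,T]}|H|$, induction on the ticks gives
$$\sum_{t_k\le T}|d^-(t_k)|\le(1+H_T)^{N_T}\sum_{t_k\le T}|y(t_k)|.\tag{10}$$
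Given $N_T$, the unordered ticks are independent with bounded density. Also $y\in L^2(0,T)$, and $N_T$ has all exponential moments. The right side of (10) is therefore square integrable, and $m\in L^1(0,T)$.

Write $dN=\nu\,ds+d\tilde N$, and set $\mathcal Vx(t)=\int_0^tH(t-s)\nu(s)x(s)\,ds$. Applying $(I-\Gamma)^{-1}$ to (8) shows that
$$(I+\mathcal V)\bar d=y,\qquad(I+\mathcal V)\phi(\cdot,s)=H(\cdot-s).$$
In particular, $\phi$ is locally bounded. Inverting $I+\mathcal V$ and using Fubini's theorem pathwise, we obtain
$$d^-(t)=\bar d(t)-\int_{(0,t)}\phi(t,s)\,d^-(s)\,d\tilde N_s .$$
The integral has mean zero, and the isometry for compensated Poisson integrals gives (9). ∎

Now let $\nu$ be constant. With hats denoting Laplace transforms, define
$$\chi(s)=\nu+s\big(1-\hat\Gamma(s)\big),\qquad J(\nu,\sigma)=\frac\nu{2\pi}\int_{\mathbb R}\frac{d\xi}{|\chi(\sigma+\mathrm i\xi)|^2},$$
where $\hat\Gamma=\hat\Gamma_0+\hat\kappa$ and $\hat\Gamma_0(s)=\sum_jg_je^{-sr_j}$. Put
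$$\Theta(\sigma)=\sup_{\xi\in\mathbb R}\operatorname{Re}\hat\Gamma_0(\sigma+\mathrm i\xi).$$
When $\Theta(\sigma)<1$, define also
$$\mathcal W(\sigma)=\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\frac{d\xi}{1-\sum_jg_je^{-\sigma r_j}\cos(\xi r_j)}.$$
The limit exists by almost periodicity. Both $\Theta$ and $\mathcal W$ are continuous.

**Theorem 6.** *Consider a Poisson clock of constant rate $\nu>0$, and let $\sigma\in\mathbb R$.*

*(i) One has $\sigma_{\rm ms}<\sigma$ if and only if $\sup\{\operatorname{Re}s:\chi(s)=0\}<\sigma$ and $J(\nu,\sigma)<1$.*

*(ii) If $\Theta(\sigma)<1$ and $\mathcal W(\sigma)<2$, then $\limsup_{\nu\to\infty}\sigma_{\rm ms}<\sigma$.*

*(iii) If $\Theta(\sigma)<1$ and $\mathcal W(\sigma)>2$, or if $\Theta(\sigma)>1$, then $\liminf_{\nu\to\infty}\sigma_{\rm ms}>\sigma$.*

*Proof.* Here $\phi(t,s)=\phi(t-s)$. For large $\operatorname{Re}s$, the transforms of $\phi$ and $\bar d$ are $1/\chi$ and $(u_0+s\hat f)/\chi$.

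*Necessity in (i).* Choose $\sigma'\in(\sigma_{\rm ms},\sigma)$. Take $\mathbf w_0=0$ and $u_0=1$, so that $\bar d=\phi$. By (9), the integrals
$$I_\phi=\int_0^\infty e^{-2\sigma't}\phi^2\,dt,\qquad I_m=\int_0^\infty e^{-2\sigma't}m\,dt$$
satisfy $0<I_\phi\le I_m<\infty$ and $I_m=I_\phi+\nu I_\phi I_m$. Hence $\nu I_\phi<1$. The identity $\chi\hat\phi=1$ extends to $\operatorname{Re}s>\sigma'$, so $\chi$ has no zeros there. Parseval's identity gives $J(\nu,\sigma)\le\nu I_\phi<1$.

*Sufficiency in (i).* Choose $\sigma'<\sigma$ strictly above the supremum of the real parts of the zeros. We claim that $|\chi(s)|\ge c(1+|s|)$ for $\operatorname{Re}s\ge\sigma'$.

Otherwise $\chi(s_l)/(1+|s_l|)\to0$ along a sequence in this half-plane. The real parts are bounded, since $\chi(s)/s\to1$ as $\operatorname{Re}s\to\infty$. There are no zeros in the half-plane, so $\xi_l=\operatorname{Im}s_l$ satisfies $|\xi_l|\to\infty$. By the Riemann–Lebesgue lemma, along a subsequence,
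$$\frac{\chi(s+\mathrm i\xi_l)}{s+\mathrm i\xi_l}\to1-\sum_jg_je^{\mathrm i\theta_j}e^{-sr_j}$$
locally uniformly, for some real $\theta_j$. The limit is not identically zero, and it vanishes at a limit point of $\operatorname{Re}s_l$. Hurwitz's theorem then contradicts the choice of $\sigma'$.

The claim and the Paley–Wiener theorem give $e^{-\sigma't}\phi\in L^2$ and $\|e^{-\sigma't}\bar d\|_2^2\le C\mathcal E_0$. Since $J(\nu,\sigma)<1$, some $\sigma''\in(\sigma',\sigma)$ satisfies $\nu\int e^{-2\sigma''t}\phi^2<1$. Multiply (9) by $e^{-2\sigma''t}$, integrate over $[0,T]$, and absorb the last term. This gives (7) with $\sigma''$.

*The fast limit.* Suppose $\Theta(\sigma)<1$, and put $c=1-\hat\Gamma$. On $\operatorname{Re}s\ge\sigma$ we have $|c|\le C_0$. The maximum principle gives $\operatorname{Re}\hat\Gamma_0\le\Theta(\sigma)$ there, and $\hat\kappa(s)\to0$ as $|s|\to\infty$. Thus $\operatorname{Re}c\ge\delta>0$ for large $|s|$.

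If $|s|\le\nu/(2C_0)$, then $|\chi|\ge\nu/2$. For the other $s$ and large $\nu$,
$$|\chi|=|c|\,|s+\nu/c|\ge\delta\big(\sigma+\nu\delta/C_0^2\big),\qquad|\chi|\ge\delta|s|-\nu .$$
So for large $\nu$, with $c_1>0$ independent of $\nu$,
$$|\chi(s)|\ge c_1(\nu+|s|)\qquad(\operatorname{Re}s\ge\sigma).\tag{11}$$

Put $c_0(\xi)=1-\hat\Gamma_0(\sigma+\mathrm i\xi)$ and $F(x,\xi)=|1+\mathrm ixc_0(\xi)|^{-2}$. Since $c_0$ is bounded and $\operatorname{Re}c_0\ge1-\Theta(\sigma)$, we have $F\le C/(1+x^2)$. Substitute $\xi=\nu x$ in $J$. By (11) and dominated convergence,
$$J(\nu,\sigma)=\frac1{2\pi}\int_{\mathbb R}F(x,\nu x)\,dx+o(1).$$
The function $F$ is almost periodic in $\xi$, and it is continuous in $x$ uniformly in $\xi$. Freezing $x$ on short intervals shows that $F(x,\nu x)$ may be replaced in the limit by the mean of $F(x,\cdot)$. Finally,
$$\int_{\mathbb R}F(x,\xi)\,dx=\int_{\mathbb R}\frac{dx}{|c_0|^2x^2-2x\operatorname{Im}c_0+1}=\frac\pi{\operatorname{Re}c_0(\xi)}.$$
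Exchanging the mean and the integral by dominated convergence, we obtain
$$\lim_{\nu\to\infty}J(\nu,\sigma)=\tfrac12\mathcal W(\sigma).\tag{12}$$
Apply (i), (11) and (12) at a slightly smaller $\sigma$ to get (ii). Apply them at a slightly larger $\sigma$ to get the first case of (iii).

*The case $\Theta(\sigma)>1$.* Since $\hat\Gamma_0\to0$ as $\operatorname{Re}s\to\infty$, its real part equals $1$ somewhere in $\operatorname{Re}s>\sigma$. By the open mapping theorem and conjugation, there is $s_0$ with $\operatorname{Re}s_0>\sigma$ and $1-\hat\Gamma_0(s_0)=\mathrm ib$, where $b>0$.

Common almost periods of the functions $e^{-\mathrm i\xi r_j}$ are relatively dense. We can therefore choose $\xi_\nu$ with $\nu/\xi_\nu\to b$ and $e^{-\mathrm i\xi_\nu r_j}\to1$ for all $j$. Then
$$\frac{\chi(s+\mathrm i\xi_\nu)}{s+\mathrm i\xi_\nu}\to1-\hat\Gamma_0(s)-\mathrm ib$$
locally uniformly. Hurwitz's theorem gives zeros of $\chi$ whose real parts tend to $\operatorname{Re}s_0$. Part (i) completes the proof. ∎

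For $G<1$, consider the random walk on $\mathbb Z^n$ that takes each of the two unit steps along axis $j$ with probability $|g_j|/2$, and dies with probability $1-G$ at each step. Let $P_{\rm ret}$ be its probability of returning to the origin. Below, "fast" means "for all sufficiently large $\nu$".

**Corollary 7.** *(a) If $G<\sqrt3/2$, fast Poisson clocks are stabilizing. For $n=1$,*
$$\lim_{\nu\to\infty}\sigma_{\rm ms}=\frac1{r_1}\ln\frac{2G}{\sqrt3}.$$

*In (b)–(d), assume (RI) and $G<1$.*

*(b) Fast Poisson clocks are stabilizing if $P_{\rm ret}<1/2$, and have $\sigma_{\rm ms}>0$ if $P_{\rm ret}>1/2$.*

*(c) There is an absolute constant $G_0<1$ such that they have $\sigma_{\rm ms}>0$ whenever $n\le2$ and $G>G_0$.*

*(d) If $n=3$ and $|g_1g_2g_3|\ge G^3/60$, they are stabilizing.*

*Proof.* (a) The sum $\sum_jg_j\cos(\xi r_j)$ is a convex combination of the functions $\pm G\cos(\xi r_j)$. Jensen's inequality gives $\mathcal W(0)\le(1-G^2)^{-1/2}<2$. For $n=1$ we have $\mathcal W(\sigma)=(1-G(\sigma)^2)^{-1/2}$. Apply Theorem 6 on both sides of the root of $G(\sigma)=\sqrt3/2$.

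(b) By equidistribution,
$$\mathcal W(0)=\frac1{(2\pi)^n}\int_{[0,2\pi]^n}\frac{d\theta}{1-\sum_j|g_j|\cos\theta_j}.$$
Expanding the integrand in a geometric series identifies this with the expected number of visits to the origin, which is $1/(1-P_{\rm ret})$.

(c) The case $n=1$ follows from (a). For $n=2$, the integral is convex and symmetric in $(|g_1|,|g_2|)$, so it is at least its value at $(G/2,G/2)$. That value tends to infinity as $G\uparrow1$, by the recurrence of the planar walk [15].

(d) Put $p_j=|g_j|/G$ and $\mathcal B(t)=e^{-t}I_0(t)$, where $I_0$ is the modified Bessel function. Watson's integral for the simple cubic lattice [16] is
$$\mathcal W_3=3\int_0^\infty\mathcal B(t)^3\,dt=1.5163\ldots$$
Since $I_0$ is increasing, Hölder's inequality gives
$$\mathcal W(0)=\int_0^\infty e^{-t}\prod_jI_0(|g_j|t)\,dt\le\int_0^\infty\prod_j\mathcal B(p_jt)\,dt\le\frac{\mathcal W_3}{3(p_1p_2p_3)^{1/3}}.$$
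The last quantity is at most $60^{1/3}\mathcal W_3/3<1.98$. ∎

### C. Avoidance of Zeno phenomenon

Poisson ticks do not accumulate, but they can be arbitrarily close to each other. A minimal dwell time can be imposed without losing stability.

**Lemma 8.** *Let a Poisson clock be stabilizing, with an intensity that is periodic, bounded and bounded away from zero. Then deleting some of its ticks gives a stabilizing blind clock with $t_{k+1}-t_k\ge\tau^\star$ for a constant $\tau^\star>0$.*

*Proof.* The process $\bar U=-(\Gamma d+f)$ is predictable. By (7), $\int_0^\infty e^{2\omega t}\,\mathbb E\bar U^2dt\le C\mathcal E_0$ for some $\omega>0$. The rule (3) gives
$$(\mathbb Eu^2)'=\nu\,(\mathbb E\bar U^2-\mathbb Eu^2),$$
so $\mathbb Eu^2$ also decays exponentially. Put $\mathcal E(t)=\|\mathbf w(t)\|_2^2+u(t)^2$, and fix a multiple $T$ of the period with $\mathbb E\mathcal E(T)\le\mathcal E_0/4$.

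In each block $(lT,(l+1)T]$, delete every tick that comes within $\tau^\star$ after the start of the block or after another Poisson tick in that block. The remaining ticks have the required spacing. The blocks are independent and identically distributed.

Apply (5), (10) and Lemma 2(b) to the remaining ticks. For the modified clock this gives
$$\sup_{t\le T}\mathcal E(t)\le C\mathcal E_0+CN_T(1+H_T)^{2N_T}\sum_{\tau^\star<t_k\le T}y(t_k)^2,\tag{13}$$
where $N_T$ and the sum refer to the original ticks.

Given $N_T$, a deletion occurs in the first block with probability at most $CN_T^2\tau^\star$. The same bound holds if we also condition on one of the unordered ticks having a given position in $(\tau^\star,T]$. Since $\|y\|^2_{L^2(0,T)}\le C\mathcal E_0$, the expectation of the right side of (13) on the deletion event is at most $C\tau^\star\mathcal E_0$.

Off that event the two clocks agree. For small $\tau^\star$, the modified clock therefore satisfies $\mathbb E\mathcal E(T)\le\mathcal E_0/2$. Iterate over the blocks, and use (13) at intermediate times. ∎

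### D. A swept clock

A constant rate can fail because every update creates a pulse whose echoes are sampled again. We let the rate increase, so that an echo meets a clock much faster than the one that created it. The rate must eventually be reset, and the proof shows that rare resets are harmless.

Fix $\bar G\in(0,1)$. Choose $\omega>0$ with $G_\omega:=\bar Ge^{\omega\bar r}<1$, and set
$$D=\frac2{1-G_\omega},\qquad\eta=\frac1{12D},\qquad B=\frac{\ln(1/\eta)}{\underline r},\qquad T_0>4\bar r\max\{1,B/\omega\}.$$
Let $S\ge1$ be the continuous $T_0$-periodic function such that $\ln S(t)=2Bt$ on $[0,T_0-\bar r]$ and $\ln S$ is affine on $[T_0-\bar r,T_0]$. This profile depends only on $\bar G$, $\underline r$ and $\bar r$.

**Theorem 9.** *(i) For every system (1) with $G\le\bar G$ and all $r_j\in[\underline r,\bar r]$, the Poisson clock of intensity $\nu_0S(t)$ is stabilizing for all sufficiently large $\nu_0$. Hence a stabilizing blind clock with a positive minimal dwell time exists whenever $G<1$.*

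*(ii) If (RI) holds and $G\ge1$, no blind clock is stabilizing.*

*Proof of (i).* Write $\nu=\nu_0S$. Norms and inner products are those of $L^2(\mathbb R_+,e^{2\omega t}dt)$. All $o(1)$ terms refer to $\nu_0\to\infty$ and are uniform in $s$.

*Step 1: the filter.* Put $q(t)=e^{2\omega t}/\nu(t)$. Then $|q'|\le\epsilon e^{2\omega t}$ with $\epsilon=O(1/\nu_0)$, and we may assume $\epsilon\le1$. Suppose $x$ vanishes before $s$ and solves $x'+\nu x=\nu F$ after $s$. Integrating $(qx^2)'$ over bounded intervals and passing to the limit gives
$$(2-\epsilon)\|x\|^2\le q(s)x(s)^2+2\langle x,F\rangle.\tag{14}$$
In particular, the pulse $\zeta_s(t)=\mathbf 1_{t\ge s}\exp(-\int_s^t\nu)$ satisfies
$$\|\zeta_s\|^2\le q(s)/(2-\epsilon).\tag{15}$$

Define the causal operator $\mathcal Hz=z-x$, where $x'+\nu x=\nu z$ and $x(0)=0$. By (14),
$$\|\mathcal Hz\|^2=\|z\|^2-2\langle x,z\rangle+\|x\|^2\le\|z\|^2.$$
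If $z$ vanishes before $s$ and is absolutely continuous on $[s,\infty)$, then $(\mathcal Hz)'+\nu\mathcal Hz=z'$ and $\mathcal Hz(s)=z(s)$. In that case (14) gives
$$\|\mathcal Hz\|\le|z(s)|\sqrt{q(s)}+2\|z'/\nu\|.\tag{16}$$

For $\kappa_1\in C_c^1(0,\bar r)$, estimate (16) shows that $v\mapsto\mathcal H(\kappa_1*v)$ has norm $O(1/\nu_0)$. Approximating $\kappa$ in $L^1$, we find that $v\mapsto\mathcal H(\kappa*v)$ has norm $o(1)$. Hence $\|\mathcal H\Gamma\|\le G_\omega+o(1)$. For large $\nu_0$, the operator $\mathcal R=(I-\mathcal H\Gamma)^{-1}$ is causal and has norm at most $D$.

Solving (8) now gives $\bar d=\mathcal R(u_0\zeta_0+\mathcal Hf)$, so $\|\bar d\|^2\le C\mathcal E_0$. It also gives
$$\phi(\cdot,s)=\zeta_s+\psi_s+\mathcal R\mathcal H(\kappa*\zeta_s),\qquad\psi_s=\mathcal R\mathcal H\Gamma_0\zeta_s.\tag{17}$$
The third term has norm $o(1)\sqrt{q(s)}$. The echo $\psi_s$ vanishes before $s+\underline r$ and has norm at most $D\sqrt{q(s)}$.

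*Step 2: pulses away from a reset.* Call $s$ *regular* if $s\bmod T_0\in[0,T_0-3\bar r]$. For such $s$,
$$\nu(t)/\nu(t+r_j)\le\eta^2\qquad(s\le t\le s+\bar r).$$
Beyond $s+\bar r$ this ratio is bounded and $\zeta_s(t)\le e^{-\nu_0(t-s)}$. Applying (16) to the delayed pulse therefore gives
$$\|\mathcal H[\zeta_s(\cdot-r_j)]\|\le e^{\omega r_j}\big(\eta+2\eta^2+o(1)\big)\sqrt{q(s)}.$$
Sum with the weights $|g_j|$ and apply $\mathcal R$. For large $\nu_0$,
$$\|\psi_s\|\le3D\eta\sqrt{q(s)}=\tfrac14\sqrt{q(s)}.$$

*Step 3: the resets.* Let $Z=\bigcup_{l\ge1}[lT_0-3\bar r,\,lT_0+\bar r]$, and define the nonincreasing weight
$$\Pi(t)=\exp\big(-B\,|Z\cap[0,t]|\big).$$
If $s$ is not regular, then $[s,s+\underline r]\subset Z$. So $\Pi\le\eta\Pi(s)$ on the support of $\psi_s$. Together with Step 2, this shows that $\|\Pi\psi_s\|\le\frac14\Pi(s)\sqrt{q(s)}$ for every $s$. From (15) and (17),
$$\|\Pi\phi(\cdot,s)\|\le\Big(\frac1{\sqrt2}+\frac14+o(1)\Big)\Pi(s)\sqrt{q(s)}\le0.96\,\Pi(s)\sqrt{q(s)}.$$
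With $P(t)=\Pi(t)^2e^{2\omega t}$, this implies
$$\nu(s)\int_s^\infty P(t)\phi(t,s)^2dt\le0.93\,P(s).$$

Multiply (9) by $P$, integrate over $[0,T]$, and absorb the last term. Letting $T\to\infty$ gives $\int_0^\infty Pm\,dt\le C\mathcal E_0$. Since $|Z\cap[0,t]|\le4\bar r(t/T_0+1)$, we conclude that
$$\sigma_{\rm ms}\le-\omega+4B\bar r/T_0<0 .$$
Lemma 8 supplies the dwell time.

*Proof of (ii).* This is the high-frequency obstruction familiar from neutral equations [7], adapted to arbitrary blind clocks. Let $\sigma_0\ge0$ solve $G(\sigma_0)=1$. By (RI) and Kronecker's theorem, there are $\xi_l\to\infty$ with $g_je^{-\mathrm i\xi_lr_j}\to|g_j|$ for all $j$. Hurwitz's theorem then gives zeros $s_l$ of $1-\hat\Gamma$ with $\operatorname{Re}s_l\to\sigma_0$ and $\operatorname{Im}s_l\to\infty$.

By Lemma 2(c), the functions $y_l=\operatorname{Re}e^{s_lt}$ are the deviations produced by zero input from uniformly bounded initial states. In $L^2(0,T)$ they converge weakly to zero, and $\liminf_l\|y_l\|_2^2\ge T/2$.

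Run the closed loop from these states with $u_0=0$, using the same realization of the clock for all $l$. By (5), $d_l-y_l$ lies in the finite-dimensional space spanned by the functions $H(\cdot-t_k)$ with $t_k\le T$. The projection of $y_l$ onto this space tends to zero. Hence $\liminf_l\|d_l\|^2_{L^2(0,T)}\ge T/2$ almost surely.

If the clock were stabilizing, Fatou's lemma and (7) would give $T/2\le C$ for every $T$, which is impossible. ∎

## V. Numerical Illustration

We evaluate Lemma 1 with the following values from [1]:

- $\rho_{\rm h}^\star=150$ veh/km and $\rho_{\rm a}^\star=75$ veh/km;
- $\tau_{\rm h}=30$ s and $\tau_{\rm a}=60$ s;
- $\gamma_{\rm h}=2.5$ and $\gamma_{\rm a}=2$;
- $\overline{AO}_{\rm h}=0.9$, $\overline{AO}_{\rm a}=0.85$ and $W=6$ m.

Free-flow speeds and impact areas are not listed in [1]. We take $V_{\rm h}=80$ km/h and $V_{\rm a}=60$ km/h from [2], and set $a_{\rm h}=10\ \mathrm m^2$. With $a_{\rm a}=40\ \mathrm m^2$, these choices reproduce the equilibrium speeds reported in [1] to within $0.5\%$. The table gives rounded values, and its last column assumes (RI).

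| $a_{\rm a}$ (m²) | $L$ (m) | $g_1$ | $g_2$ | $g_3$ | $G$ | Conclusion |
|---|---|---|---|---|---|---|
| 40 | 1500 | 0.004 | −0.001 | 0.481 | 0.486 | Every fast schedule is stable in the sup norm |
| 40 | 1000 | 0.029 | −0.013 | 0.481 | 0.523 | Some arbitrarily short periods fail; fast Poisson clocks work |
| 32 | 1000 | 0.212 | −0.240 | 0.522 | 0.973 | Some arbitrarily short periods fail; fast Poisson clocks work |
| 32 | 900 | 0.278 | −0.305 | 0.522 | 1.104 | No blind clock is stabilizing |

The second row has the road length used in [1]. Its instability is slow, with $\sigma_*\approx2.3\times10^{-4}\,\mathrm s^{-1}$.

The third row corresponds to a shorter AV gap. There $\sigma_*\approx3.6\times10^{-3}\,\mathrm s^{-1}$, so a badly chosen period doubles the oscillation in about three minutes. A single wave with this total gain would defeat every fast Poisson clock. The three traffic waves have $|g_1g_2g_3|/G^3\approx0.029>1/60$, so Corollary 7(d) applies.

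## VI. Conclusions

For the linearized model with rationally independent round-trip times, the sampled backstepping law admits a state-independent clock giving mean-square exponential stability exactly when $G<1$. For $G>1/2$, sampling fast is not enough, and the pattern of the ticks matters. Fast Poisson sampling is governed by a return probability on $\mathbb Z^n$. The three downstream waves of mixed-autonomy traffic are the fewest for which it can work all the way up to $G=1$.

The borderline cases $G=1/2$ for deterministic schedules and $P_{\rm ret}=1/2$ for Poisson clocks are not decided here. The least mean update rate and the nonlinear model also remain open.
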